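\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\V}{\overline{V}}
\newcommand{\ep}{\epsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\var}{\operatorname{var}}

\title{\textbf{A simple proof of the efficiency theorem for\\ continuous-time structural nested mean models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time structural nested mean models (SNMMs) describe the effect of starting a treatment when subjects are seen at irregular times. Yang (2018) gave their influence function space, the projection onto it, and the efficient score, arguing from a factorization of the likelihood. We prove these results from one observation: once the treatment hazard and the causal parameter are fixed, the model is linear in the law of the data. The only submodels to be constructed are linear tilts, and the only tools beyond elementary measure theory are the martingale isometry and the Hahn--Banach theorem. Outcomes and hazards may be unbounded. The proof also supplies a step missing from the original argument, namely that every influence function has an integrand linear in the mimicking outcome.
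\end{abstract}

\section{Introduction}

\subsection{Structural nested mean models}

In a longitudinal observational study, the decision to treat usually responds to covariates that also predict the outcome. SNMMs handle such time-varying confounding by modeling only the treatment effect, and Robins (1994) developed their efficiency theory in discrete time. For irregular visit times, Lok (2008, 2017) formulated structural nested models in continuous time and expressed no unmeasured confounding (NUC) as a martingale condition. This yields many unbiased estimating equations. The main result of Yang (2018, Theorems 1--3) describes all influence functions of the continuous-time SNMM and identifies the efficient one. All numbering and comments below refer to the arXiv version of that paper; we have not examined the journal version (Yang, 2022).

\subsection{The existing derivation}

The only derivation known to us is that of Yang (2018); a parallel result for failure times is in Yang, Pieper and Cools (2020). It changes variables to the mimicking outcome $H$ and factors the likelihood over the observed initiation times. It takes the tangent spaces of three factors from Tsiatis (2006), enlarges one of them so that their sum is the whole Hilbert space, and projects. A second calculation verifies a projection formula, and a third differentiates conditional expectations to obtain the efficient score.

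The first of these calculations ends with martingale integrals of \emph{arbitrary} centered functions of $H$, whereas the theorem allows only \emph{linear} ones. The two spaces differ, as Section \ref{sec:shift} shows. A complete proof must therefore produce enough nuisance scores to exclude the nonlinear integrands. Producing enough scores is often the hard part of a tangent space calculation (Nabi, Guo and Liu, 2026).

\subsection{A proof from linearity}

We write the model as one family of moment conditions. For a fixed treatment hazard these conditions are linear in the law $P$, so they are preserved by the tilt $(1+\ep g)P$ whenever the bounded mean-zero function $g$ is orthogonal to the moment functions. By the Hahn--Banach theorem, every influence function is then an $L^1$ limit of moment functions, and a one-line inequality identifies the limit. The projection formula and the efficient score are read off together from the martingale isometry. This removes the change of variables, the time grid, the factorization, the component tangent spaces and the saturation argument. No nuisance function is differentiated.

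Several ingredients are borrowed. Treating the treatment mechanism first as known, and then removing its scores, goes back to Robins and Rotnitzky (1992). The role of convexity is discussed by van der Laan and Robins (2003) and Ying (2024). Obtaining an influence function by differentiating an orthogonal estimating equation is standard; see Chen, Kennedy and Balakrishnan (2026). The duality between bounded tilts and $L^1$ approximation is the argument of Douglas (1964), and Yor (1978) combined it with the $L^1$ closedness of stochastic integrals to study martingale representation. Our contribution is to compute the SNMM tangent space in this way, with a direct proof of the closedness that is needed.

Section \ref{sec:main} states the model and the theorem. Section \ref{sec:disc} discusses a smaller model and censoring. All proofs are in the supplementary material at the end of this article.

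\section{SNMMs in continuous time}\label{sec:main}

\subsection{Setup, models, and assumptions}

A subject is followed on $[0,\tau]$ and starts treatment at time $T\in(0,\tau]\cup\{\infty\}$. Let $N_u=I(T\le u)$, let $\V_u$ be the treatment and covariate history, and let $Y$ be the outcome. The observation $O=(\V_\tau,Y)$ has law $P$. As in the martingale calculations of Yang (2018), a function of $(u,\V_u)$ is understood to be a process that is predictable for the filtration of this history. For a process or random variable $Z$, write
\[
\E_uZ=\E(Z_u\mid \V_u,T\ge u),\qquad
(\Delta Z)_u=\E(Z_u\mid \V_u,T=u)-\E_uZ .
\]
Formally, conditioning on $(\V_u,T\ge u)$ or on $(\V_u,T=u)$ means conditioning on the predictable $\sigma$-field under $I(T\ge u)\,\de u\,\de P$ or under $\de N_u\,\de P$. Time integrals run over $[0,\tau]$ unless limits are shown.

An \emph{intensity} is a nonnegative predictable process $\lambda$ that vanishes after $T$ and, by convention, wherever $\int_0^u\lambda=\infty$. To it we attach
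\[
\de M=\de N-\lambda\,\de u,\qquad w_u=\exp\Big(-\int_0^u\lambda\Big).
\]
Because $N$ jumps at most once and $w$ is constant after $T$, on every path
\begin{equation}\label{eq:one}
\int w\,|\de M|=\int w\,\de N+\int w\lambda\,\de u\le w_\tau+(1-w_\tau)=1 .
\end{equation}
The weight $w$ serves only to keep integrals bounded.

Let $Y^{(u)}$, jointly measurable in $u$ and the sample point, be the potential outcome under initiation at $u$. Let $Y^{(\infty)}$ be the potential outcome without treatment. The effect model $\gamma_u(\psi)$, $\psi\in\mathbb{R}^p$, is predictable, and $\gamma_\infty(\psi)=0$.

\begin{assumption}[Continuous-time SNMM]\label{a:snmm}
$Y=Y^{(T)}$. Given $(\V_u,T\ge u)$, the variables $Y^{(u)}-\gamma_u(\psi^*)$ and $Y^{(\infty)}$ have (a) the same mean and (b) the same distribution.
\end{assumption}

\begin{assumption}[No unmeasured confounding]\label{a:nuc}
$N$ has an intensity $\lambda_u=\lambda_T(u\mid\V_u)I(T\ge u)$, and $M$ remains a martingale when the potential outcomes are added to the filtration at time zero.
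\end{assumption}

These are Assumptions 5 and 6 of Yang (2018), the latter in its form $\lambda_T(u\mid F)=\lambda_T(u\mid\V_u)$, where the record $F$ contains the potential outcomes. Since $\E\int\lambda\,\de u\le1$, we have $w_\tau>0$ almost surely. Define
\[
H(\psi)=Y-\gamma_T(\psi),\quad H=H(\psi^*),\quad m_u=\E_uH,\quad e_u=H-m_u,\quad v_u=\E_u(e^2).
\]
The next conditions give meaning to the terms in the theorem.

\begin{assumption}[Regularity]\label{a:reg}
$Y^{(\infty)}$ and $H$ have finite variances, and $v>0$. The map $\psi\mapsto H(\psi)$ is differentiable in $L^2(P)$ at $\psi^*$, with derivative $-D=-\partial\gamma_T(\psi^*)/\partial\psi$.
\end{assumption}

\begin{proposition}[Mimicking $Y^{(\infty)}$]\label{p:mimic}
Suppose that Assumptions \ref{a:nuc} and \ref{a:reg} hold.

(a) Assumption \ref{a:snmm}(a) implies that
\begin{equation}\label{eq:model}
\E\int(a+cH)\,w\,\de M=0\qquad\text{for all bounded predictable $a$ and $c$.}
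\end{equation}

(b) Assumption \ref{a:snmm}(b) implies that $M$ remains a martingale when $H$ is added to the filtration at time zero.
\end{proposition}

We call a process \emph{$H$-predictable} if it is predictable for the filtration in part (b).

\subsection{The semiparametric model}

Yang's theorems concern the model given by the mean restriction, equation (7) there, and NUC. As in that paper (Section 2.2 and the proof of Theorem 1), we identify a model with the restriction it places on the observed data. Thus $\mathcal M$ is the set of all triples of a law for $O$, an intensity and a parameter value that satisfy (\ref{eq:model}) in place of $(P,\lambda,\psi^*)$. With $c=0$, condition (\ref{eq:model}) says that $\lambda$ is the intensity of $N$. Given that, it says that $\Delta H=0$, which is the continuous-time form of restriction (3) in Yang (2018).

We use the usual definitions (Bickel et al., 1993). A \emph{regular submodel} is a curve $(P^\ep,\lambda^\ep,\psi^\ep)$ in $\mathcal M$ through $(P,\lambda,\psi^*)$ such that $\psi^\ep$ has a derivative $b$ at $\ep=0$, the moments $\E^\ep\{H(\psi^\ep)^2\}$ are bounded, and the root densities with respect to a dominating measure $\nu$ satisfy
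\[
(r^\ep-r)/\ep\to Sr/2\quad\text{in }L^2(\nu).
\]
The function $S$ is its score. The nuisance tangent space $\Lambda$ is the closed span of the scores of regular submodels with $\psi^\ep\equiv\psi^*$. The influence function space $\Lambda^\perp$ is its orthogonal complement among the mean-zero functions in $L^2(P)$. Vector-valued functions are treated coordinatewise.

The efficient score is the projection $S_{\rm eff}=\Pi(S_\psi\mid\Lambda^\perp)$, where the $j$th coordinate of $S_\psi$ is the score of any regular submodel whose $b$ is the $j$th unit vector. As in Yang (2018), speaking of $S_{\rm eff}$ presupposes that such a score $S_\psi$ exists.

\subsection{Influence functions and the efficient score}

For predictable $c$, let $G(c)=\int c\,(H-m)\,\de M$. The three parts of the following theorem are Theorems 1, 2 and 3 of Yang (2018).

\begin{theorem}[Semiparametric efficiency]\label{t:main}
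Under Assumptions \ref{a:snmm}--\ref{a:reg}, the following hold in the model $\mathcal M$.

(i) $\Lambda^\perp=\{G(c): c\text{ predictable},\ \E\int c^2v\lambda\,\de u<\infty\}$.

(ii) $\Pi(B\mid\Lambda^\perp)=G\{\Delta(Be)/v\}$ for every square-integrable $B$.

(iii) $S_{\rm eff}=G(c_{\rm eff})$, where
\[
c_{{\rm eff},u}=\frac{(\Delta D)_u}{v_u}
=\frac{\E(D\mid\V_u,T=u)-\E(D\mid\V_u,T\ge u)}{\var(H\mid\V_u,T\ge u)} .
\]
\end{theorem}

\begin{example}
If $\gamma_u(\psi)=(\psi_1+\psi_2u)(\tau-u)$, then $D=(1,T)^\T(\tau-T)I(T\le\tau)$ and $c_{{\rm eff},u}=\{(1,u)^\T(\tau-u)-\E_uD\}/v_u$. This is equation (14) of Yang (2018).
\end{example}

\begin{remark}
Equation (13) of Yang (2018) applies $\Delta$ to the derivative of $H(\psi)-\E_uH(\psi)$. Since $\Delta$ annihilates predictable processes, that expression is $-c_{\rm eff}$. The sign is dropped explicitly in the proof there and does not affect the estimating equation.
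\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Imposing the location shift on the whole model}\label{sec:shift}

In Theorem \ref{t:main}, Assumption \ref{a:snmm}(b) is a property of the true law, as homoscedasticity is in the discrete-time theory. One could instead impose it throughout the model. Let $\mathcal M'$ consist of the triples in $\mathcal M$ that satisfy the conclusion of Proposition \ref{p:mimic}(b). The same proof covers this reading.

\begin{proposition}[Location-shift model]\label{p:shift}
Under Assumptions \ref{a:snmm}--\ref{a:reg}, the influence function space in $\mathcal M'$ consists of the integrals $\int h\,\de M$ with $h$ $H$-predictable, $\E\int h^2\lambda\,\de u<\infty$ and $\E_uh=0$.
\end{proposition}

This is the space that the likelihood argument of Yang (2018) reaches, and it has the form found by Yang, Pieper and Cools (2020). The next example shows that the formulas of Theorem \ref{t:main} are false in $\mathcal M'$. They must therefore be read as statements about $\mathcal M$.

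\begin{example}\label{ex:logistic}
Take $\tau=2$ and no covariates. Let $T$ have hazard one on $(0,1]$ and zero afterwards. Let $H=Y^{(\infty)}$ be standard logistic and independent of $T$, and let $Y^{(u)}=H+\psi^*$, so that $\gamma_u(\psi)=\psi$. Put $\kappa=\E N_\tau$. Then $(\Delta D)_u=\exp(u-1)$ on $(0,1]$ and $\int\Delta D\,\de M=N_\tau-\kappa$. The efficient score in $\mathcal M$ is therefore $(N_\tau-\kappa)H/\var(H)$. On the other hand, the location score is
\[
S_\psi=N_\tau\tanh(H/2)=\kappa\tanh(H/2)+\int\tanh(H/2)\,\Delta D\,\de M .
\]
The first term on the right is a function of $H$, so it is orthogonal to all the integrals in Proposition \ref{p:shift}. The second term is one of them. Hence the efficient score in $\mathcal M'$ is $(N_\tau-\kappa)\tanh(H/2)$, which is not of the form $G(c)$.
\end{example}

\subsection{Double robustness and censoring}

Subject to integrability, $G(c)$ keeps mean zero if $m$ is replaced by another predictable process, because $M$ is a martingale. It also keeps mean zero if instead $\lambda$ is replaced by another intensity, because $e$ is centered given either $(\V_u,T=u)$ or $(\V_u,T\ge u)$. This is the double robustness in Theorem 4 of Yang (2018).

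Theorem 5 there asserts that, under censoring, the weighted estimating function stays unbiased even when the censoring model is wrong. That separate claim fails in general. In Example \ref{ex:logistic}, let a covariate reveal the sign of $H$ at time 1. Let untreated subjects with $H>0$ drop out with hazard $\log2$ on $(1,2]$, and let nobody else drop out. A censoring model without covariates gives all complete cases the same weight. With the true $\lambda$ and $m$, and with $\delta_C$ indicating a complete case,
\[
\E\{\delta_C\,G(\Delta D)\}=\E\{\delta_C(N_\tau-\kappa)H\}=\tfrac12\kappa(1-\kappa)\,\E\max(H,0)>0 .
\]

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Andersen, P. K., Borgan, {\O}., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
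\item Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.
\item Douglas, R. G. (1964). On extremal measures and subspace density. \emph{Michigan Math. J.} \textbf{11}, 243--246.
\item Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. \emph{Ann. Statist.} \textbf{36}, 1464--1507.
\item Lok, J. J. (2017). Mimicking counterfactual outcomes to estimate causal effects. \emph{Ann. Statist.} \textbf{45}, 461--499.
\item Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.
\item Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. \emph{Comm. Statist. Theory Methods} \textbf{23}, 2379--2412.
\item Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.
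\item Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.
\item van der Laan, M. J. and Robins, J. M. (2003). \emph{Unified Methods for Censored Longitudinal Data and Causality}. Springer.
\item Yang, S. (2018). Structural nested mean models with irregularly spaced longitudinal observations. arXiv:1810.00042.
\item Yang, S. (2022). Semiparametric estimation of structural nested mean models with irregularly spaced longitudinal observations. \emph{Biometrics} \textbf{78}, 937--949.
\item Yang, S., Pieper, K. and Cools, F. (2020). Semiparametric estimation of structural failure time models in continuous-time processes. \emph{Biometrika} \textbf{107}, 123--136.
\item Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
\item Yor, M. (1978). Sous-espaces denses dans $L^1$ ou $H^1$ et repr\'esentation des martingales. In \emph{S\'eminaire de Probabilit\'es XII}, Lecture Notes in Math. \textbf{649}, 265--309. Springer.
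\end{list}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\noindent\textbf{\large Supplementary material}

\section{Proofs}

\subsection{Proof of Proposition \ref{p:mimic}}

Let $f$ be the identity in case (a) and any bounded Borel function in case (b). Then $\xi_u=f\{Y^{(u)}-\gamma_u(\psi^*)\}-f(Y^{(\infty)})$ satisfies $\E_u\xi=0$. For bounded predictable $c$, the variable $K=\int cw\,\de M$ is bounded by (\ref{eq:one}), and Assumption \ref{a:nuc} gives $\E K=\E\{f(Y^{(\infty)})K\}=0$. On $\{T=\infty\}$ we have $H=Y^{(\infty)}$. On $\{T=u\}$ we have $K=k_u$, where $k_u=c_uw_u-\int_0^ucw\lambda$ is bounded and predictable. Using Assumption \ref{a:nuc} again,
\[
\E\{f(H)K\}=\E[\{f(H)-f(Y^{(\infty)})\}K]=\E\int k\xi\,\de N=\E\int k\xi\lambda\,\de u=0 .
\]
This proves (a). In case (b), it shows that the finite measures $w\,\de N\,\de P$ and $w\lambda\,\de u\,\de P$ agree on all products $cf(H)$. By the monotone class theorem they agree on all $H$-predictable sets, and dividing by $w$ gives (b). \hfill$\square$

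\subsection{Proof of Theorem \ref{t:main}}

Let $\mu(h)=\E\int h\lambda\,\de u$, viewed as a finite measure on the $H$-predictable $\sigma$-field, and write $Jh=\int h\,\de M$. By Proposition \ref{p:mimic}(b) and the martingale isometry for counting processes (Andersen et al., 1993, Chapter II),
\begin{equation}\label{eq:iso}
\E(Jh)=0,\qquad \E(Jh\,Jk)=\mu(hk)\qquad\text{for }h,k\in L^2(\mu).
\end{equation}
In particular, $G(c)=J(ce)$ and $\E\{G(c)G(c')\}=\mu(cc'v)$. Since $\lambda$ and $w$ are predictable, $\E_u$ is also conditional expectation given the predictable $\sigma$-field under $\mu$ and under $w\mu$. Finally, by the definition of $\Delta$,
\begin{equation}\label{eq:delta}
\E\int cZ\,\de M=\mu(c\,\Delta Z)\qquad\text{if $c$ is predictable and }\E\int|cZ|\,|\de M|<\infty .
\end{equation}

\paragraph{Step 1: every $G(c)$ lies in $\Lambda^\perp$.}
Call a predictable $q$ a \emph{test process} if $q$ and $qm$ are bounded. Along a regular submodel, put $H^\ep=H(\psi^\ep)$ and
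\[
G^\ep=\int q\,(H^\ep-m)\,w^\ep\,\de M^\ep .
\]
Then $\E^\ep G^\ep=0$ by (\ref{eq:model}). Under $P$, the process $e$ is centered given either $(\V_u,T\ge u)$ or $(\V_u,T=u)$, so $\E\int qe\,w^\ep\de M^\ep=0$. Therefore
\begin{equation}\label{eq:quot}
\frac{\E^\ep G^\ep-\E G^\ep}{\ep}=\E\Big\{\frac{H-H^\ep}{\ep}\int q\,w^\ep\,\de M^\ep\Big\}.
\end{equation}
Let $\ep\to0$; the routine justification is in Section \ref{sec:limit}. With (\ref{eq:delta}), this gives
\begin{equation}\label{eq:score}
\E\{S\,G(qw)\}=\E\Big(b^\T D\int qw\,\de M\Big)=\mu(qw\,b^\T\Delta D).
\end{equation}
Taking $b=0$ shows that $G(qw)\in\Lambda^\perp$. If $\mu(c^2v)<\infty$, then $q_n=(c/w)I(|c/w|+|m|\le n)$ is a test process, and $G(q_nw)\to G(c)$ in $L^2(P)$ by (\ref{eq:iso}). Hence $G(c)\in\Lambda^\perp$.

\paragraph{Step 2: two kinds of nuisance score.}
For bounded mean-zero $g=g(O)$, the tilt $P^\ep=(1+\ep g)P$ has score $g$, and $\E^\ep H^2$ is bounded. So $g\in\Lambda$ as soon as the tilt stays in $\mathcal M$ with parameter $\psi^*$. This happens in two cases.

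(A) Suppose that $g$ is orthogonal to the linear space of moment functions
\[
\mathcal K=\big\{J\{(a+cH)w\}: a,c\text{ bounded and predictable}\big\}.
\]
Then $(P^\ep,\lambda,\psi^*)$ satisfies (\ref{eq:model}) by linearity.

(B) Suppose that $g=J(aw)$ with $a$ bounded and predictable. For small $\ep$, the process $Z_u=1+\ep\int_0^uaw\,\de M$ is a bounded positive martingale in the filtration enlarged by $H$, and $Z_\tau=Z_{u-}+\ep a_uw_u$ on $\{T=u\}$. Put $\lambda^\ep=\lambda(1+\ep aw/Z_-)$, which is predictable without $H$. For every $H$-predictable $h\ge0$,
\[
\E\Big(Z_\tau\int h\,\de N\Big)=\E\int h\,(Z_-+\ep aw)\lambda\,\de u=\E\int hZ_-\lambda^\ep\,\de u=\E\Big(Z_\tau\int h\lambda^\ep\,\de u\Big).
\]
Thus $(P^\ep,\lambda^\ep,\psi^*)$ satisfies (\ref{eq:model}), and it even lies in $\mathcal M'$.

\paragraph{Step 3: every $B\in\Lambda^\perp$ is some $G(c)$.}
If a bounded $g$ is orthogonal to $\mathcal K$, then so is $g-\E g$, and (A) gives $\E(Bg)=0$. The dual of $L^1(P)$ is $L^\infty(P)$, so by the Hahn--Banach theorem $B$ lies in the $L^1$ closure of $\mathcal K$. That is, $\E|B-Jh_n|\to0$ for some $h_n=(a_n+c_nH)w$.

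The range of $J$ is closed in $L^2(P)$ by (\ref{eq:iso}). Let $Jh$ be the projection of $B$ onto it, and put $s_n=\sign(h-h_n)$. Since $|J(ws_n)|\le1$ by (\ref{eq:one}),
\begin{equation}\label{eq:key}
\mu(w|h-h_n|)=\E\{(B-Jh_n)\,J(ws_n)\}\le\E|B-Jh_n|\to0 .
\end{equation}
Because $w$ is nonincreasing, $\E(w_\tau|Jh-Jh_n|)\le2\mu(w|h-h_n|)\to0$. Hence $B=Jh$.

By (B), $\mu(awh)=\E\{BJ(aw)\}=0$ for all bounded predictable $a$, so $\E_uh=0$. Conditional expectation is a contraction of $L^1(w\mu)$, so (\ref{eq:key}) gives
\[
c_nw\,e=h_n-\E_uh_n\to h\qquad\text{in }L^1(w\mu).
\]
Pass to a subsequence that converges $\mu$-almost everywhere. Let $c=\lim c_nw$ where this limit exists and is finite, and let $c=0$ elsewhere. Then $c$ is predictable. Almost everywhere, the limit exists if $e\ne0$, and $h=0$ if $e=0$; so $h=ce$. Thus $B=G(c)$ with $\mu(c^2v)=\mu(h^2)<\infty$, which proves (i).

\paragraph{Step 4: projections.}
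For square-integrable $B$, part (i) gives $\Pi(B\mid\Lambda^\perp)=G(c)$ for some $c$. Hence, for every test process $q$,
\[
\mu(qw\,cv)=\E\{B\,G(qw)\}.
\]
By (\ref{eq:delta}), the right side is $\mu\{qw\,\Delta(Be)\}$. So $cv=\Delta(Be)$ $\mu$-almost everywhere, which is (ii). For $B=S_\psi$, the right side is $\mu(qw\,\Delta D)$ by (\ref{eq:score}). So $cv=\Delta D$, which is (iii). \hfill$\square$

\subsection{The limit in (\ref{eq:quot})}\label{sec:limit}

We first check that the intensities converge. Put $x_u=\int_0^u|\lambda^\ep-\lambda|$ and $k=w\exp(-x)\sign(\lambda^\ep-\lambda)$, so that $|k|\le\min(w,w^\ep)$. By (\ref{eq:model}) and (\ref{eq:one}),
\[
\E[w_\tau\{1-\exp(-x_\tau)\}]\le\E\int k\,(\de M-\de M^\ep)=(\E^\ep-\E)\int k\,\de M^\ep\le\|P^\ep-P\|_1\to0 .
\]
Thus $x_\tau\to0$ in $P$-probability. So does the total variation of $w^\ep\de M^\ep-w\,\de M$, which is at most $x_\tau(2+\int\lambda)$.

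On the right of (\ref{eq:quot}), the first factor tends to $b^\T D$ in $L^2(P)$. The second is bounded and tends to $\int qw\,\de M$ in probability. This gives the limit of the right side.

The left side is the $L^2(\nu)$ inner product of $G^\ep(r^\ep+r)$ and $(r^\ep-r)/\ep$. The first of these is bounded in $L^2(\nu)$, because $|G^\ep|\le C(1+|H^\ep|)$ by (\ref{eq:one}). On $\{r>0\}$ it tends to $2G(qw)r$ in $P$-probability, and hence weakly in $L^2(\nu)$. The second tends in norm to $Sr/2$, which vanishes off $\{r>0\}$. The left side therefore tends to $\E\{S\,G(qw)\}$. \hfill$\square$

\subsection{Proof of Proposition \ref{p:shift}}

Apply Step 1 to nuisance submodels of $\mathcal M'$, with a bounded $f(H)$ in place of $H$. It shows that $J[qw\{f(H)-\E_uf(H)\}]$ is orthogonal to their scores for all bounded predictable $q$. The products $qwf(H)$ span a dense subspace of $L^2(\mu)$, so their centered versions span a dense subspace of $\{h\in L^2(\mu):\E_uh=0\}$. This gives one inclusion.

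For the other, take $\mathcal K=\{J(hw): h\text{ bounded and $H$-predictable}\}$. Both kinds of tilt in Step 2 then lie in $\mathcal M'$. Step 3, up to the conclusion that $B=Jh$ and $\E_uh=0$, applies unchanged. \hfill$\square$

\end{document}
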